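# How significant can a causal direction be? A free entropy bound for the Trace Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Trace Method orients a linear relation $Y=AX$ between high-dimensional variables by testing each direction against random rotations. We determine how small the $p$-value of the wrong direction can be. For data of rank $r$, no $p$-value that is valid under the rotation hypothesis falls below $\exp(-(\mathcal I+o(1))r^2)$, where $\mathcal I$ is half the increase in free entropy from cause to effect. An explicit function of the sample eigenvalues, valid at every sample size, attains this bound. The trace statistic attains it when the sample size is negligible compared with the dimension. When the two are proportional, it does so only if the sample spectrum of the cause is a Marchenko–Pastur law, and it can miss the optimal exponent by an arbitrarily large factor.

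## 1 Motivation

If two $n$-dimensional variables satisfy $Y=AX$ with $A$ invertible, then $X=A^{-1}Y$ fits the data equally well. To break the tie, Janzing et al. (2010) assume that the covariance matrix $\Sigma_X$ of the cause is chosen without regard to $A$. With $\tau$ denoting the normalized trace, a typical choice satisfies
$$\tau(A^TA\Sigma_X)\approx\tau(A^TA)\,\tau(\Sigma_X),$$
while the backward model violates the corresponding equation.

Zscheischler, Janzing and Zhang (2011) carried this *Trace Method* over to $k\approx cn$ samples with $c<1$. They also turned it into a test, which compares the observed trace with its values after random rotations inside the span of the data. The $p$-value of the wrong direction tends to zero. Because real data often reject both directions, they suggest comparing the two $p$-values, but note that the null distribution has no known closed form and is costly to simulate.

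Besserve et al. (2018) placed the method in a framework with general groups and test statistics. Jambulapati et al. (2023) sharpened the concentration bounds for the trace and extended them to higher moments. For $k$ of order $n$, such bounds give $p$-values of size $e^{-\mathrm{const}\cdot n^2}$ with an unspecified constant. We are not aware of an earlier optimal exponent, or of a result saying whether the trace is a good statistic to use.

We obtain four results for the deterministic model. First, we prove a lower bound on all $p$-values that are valid under the rotation hypothesis (Section 2.1). Second, we attain it by a formula that needs no simulation (Section 2.2). Third, we determine exactly when the trace test attains it (Section 2.3) and show how far it can fall short (Section 3.2). Finally, we examine how much can be gained by narrowing the null hypothesis (Section 2.4).

**Free entropy** (Voiculescu, 1993) measures the volume of the set of large matrices with a given spectrum. We use the version belonging to the Haar measure of the general linear group.

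**Definition 1 (scale invariant free entropy)**
For a probability measure $\mu$ on $(0,\infty)$, put
$$\chi(\mu)=\iint\log\frac{|\lambda-\lambda'|}{\sqrt{\lambda\lambda'}}\,d\mu(\lambda)\,d\mu(\lambda').$$

The $r\times r$ matrices whose squared singular values follow $\mu$ have volume about $e^{r^2\chi(\mu)/2}$. A linear mechanism preserves volume, so it can move only a small part of a large set into a small one.

Janzing et al. (2010) already observed that a different measure of anisotropy grows from cause to effect. The relation between free entropy and volumes of sets of rotations is due to Hiai et al. (2009). Comparing tests by the exponents of their $p$-values, and bounding these by a likelihood ratio, goes back to Bahadur (1967) and Raghavachari (1970).

## 2 Theory

Call a random matrix *bi-invariant* if its law is preserved by orthogonal matrices acting from either side. Let $\Sigma_X$ be rotation invariant, and let $A$ be bi-invariant and independent of $\Sigma_X$, as in the simulations of Zscheischler et al. For statistics that do not depend on the orthonormal coordinates chosen for $X$ and $Y$, this is the same as fixing $A$.

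The eigenvalues of $\Sigma_X$ and $A^TA$ are non-random and have mean one. The former stay in a compact subset of $(0,\infty)$, the latter in $[1/K,K]$. Their empirical distributions converge to the laws of random variables $S$ and $Z$, respectively, and $\operatorname{var}Z>0$.

We observe $k$ independent samples of $X\sim N(0,\Sigma_X)$ and $Y=AX$, which form the columns of $\mathbf X$ and $\mathbf Y$. The law of these data is $P$. We assume $k\to\infty$ and $k/n\to c\in[0,\infty)$, and write
$$r=\min(n,k),\qquad N=\max(n,k),\qquad s_n=\sqrt{r/N}\to s .$$
The abbreviation w.h.p. means with probability tending to one.

**Definition 2 (rotation hypothesis)**
The hypothesis $\mathcal H_0$ for the direction $Y\to X$ consists of all laws under which $\mathbf X,\mathbf Y$ have rank $r$ and the same row space, and which are preserved by
$$(\mathbf X,\mathbf Y)\mapsto(\mathbf X\mathbf Y^+R\mathbf Y,\;R\mathbf Y),$$
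where $R$ is a uniformly random orthogonal map of the column space of $\mathbf Y$. A statistic $p$ is *valid* if $Q(p\le\alpha)\le\alpha$ for all $\alpha>0$ and all $Q\in\mathcal H_0$.

This is the invariance on which the test of Zscheischler et al. rests. It holds whenever $\mathbf X=\tilde A\mathbf Y$, with $\mathbf Y$ of full rank, rotation invariant and independent of the invertible matrix $\tilde A$. The samples need be neither Gaussian nor independent.

We now reduce the data to $r\times r$ matrices. Choose uniformly random orthonormal bases $V_X,V_Y$ of the two column spaces and $F$ of the row space, and write
$$\mathbf X=\sqrt N\,V_XX_0F^T,\qquad \mathbf Y=\sqrt N\,V_YY_0F^T,\qquad Y_0=BX_0 .\tag{1}$$
The rotation in Definition 2 becomes $(B,Y_0)\mapsto(B,UY_0)$ with $U$ uniform in $O(r)$.

Under $P$, the matrices $V_X,V_Y,F,X_0,B$ are independent, the first three are uniform and the last two bi-invariant. Indeed, $\mathbf X$ is bi-invariant, which gives the claim for $(V_X,X_0,F)$. Given this triple, $AV_X=V_YB$ is bi-invariant with a fixed law.

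Let $x$ and $y$ list, in increasing order, the logarithms of the squared singular values of $X_0$ and $Y_0$. Put $H=B^TB=V_X^TA^TAV_X$, and let $\kappa$ be the logarithm of its condition number. For $c>0$, Lemma 2 of Zscheischler et al. and its proof show that the spectral measure of $H$ converges to the law of a variable $\hat Z$ with
$$\mathbb E\hat Z=1,\qquad\operatorname{var}\hat Z=\min(c,1)\operatorname{var}Z .\tag{2}$$

**Lemma 1 (sample spectra)**
*W.h.p., all $e^{x_i}$, all $e^{y_i}$ and all eigenvalues of $H$ are $1+O(s_n)$, and $\kappa=O(s_n)$. The empirical distributions of $x/s_n$ and $y/s_n$ converge in probability, in the Wasserstein distance $W_1$, to non-random limits $\xi_X$ and $\xi_Y$.*

*For $c=0$, these are semicircle laws with variances $1+\operatorname{var}S$ and $1+\operatorname{var}S+\operatorname{var}Z$. For $c>0$, the corresponding limit laws $\mu_X,\mu_Y$ of the $e^{x_i}$ and $e^{y_i}$ have mean one and finite free entropy.*

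**Proof:** Both Gram matrices have the form $W^TTW$, where $W$ is an $n\times k$ standard Gaussian matrix and $T=\Sigma_X$ or $T=\Sigma_X^{1/2}A^TA\Sigma_X^{1/2}$. In the second case $\tau(T)=1+O_P(1/n)$. By asymptotic freeness, this $T$ has a limiting spectrum and $\tau(T^2)\to1+\operatorname{var}S+\operatorname{var}Z$.

Let $c=0$. For bounded $T\ge0$, the matrix $(W^TTW-\operatorname{tr}T)/\sqrt{nk}$ has bounded norm w.h.p., by the usual net argument. Its spectral measure converges to the semicircle law of variance $\lim\tau(T^2)$ (Wang and Paul, 2014). Since $H$ is similar to $(\mathbf X^T\mathbf X)^{-1}\mathbf Y^T\mathbf Y$, all claims follow.

Let $c>0$. Weak convergence is the Marchenko–Pastur theorem. Each $x_i$ and $y_i$ differs by $O(1)$ from its value for $T=1$. Those values are bounded above w.h.p., and their mean converges to that of their limit law, by Bartlett's decomposition of the determinant. This gives uniform integrability, and hence $W_1$ convergence.

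The limit law of $W^TTW/n$ has a continuous density on $(0,\infty)$ (Silverstein and Choi, 1995). Its Stieltjes transform solves $z=-1/m+\mathbb E[t/(1+ctm)]$, where $t$ follows the limiting spectrum of $T$. Taking imaginary parts of $z$ and of $zm$ gives $\operatorname{Im}(zm)\operatorname{Im}m\le1/(c\min t)$. The density is therefore $O(\lambda^{-1/2})$, and $\chi$ is finite. □

### 2.1 A lower bound for all tests

**Definition 3 (entropy gain)**
$$\mathcal I=\frac{\chi(\mu_Y)-\chi(\mu_X)}2\quad\text{if }c>0,\qquad\quad \mathcal I=\frac14\log\Big(1+\frac{\operatorname{var}Z}{1+\operatorname{var}S}\Big)\quad\text{if }c=0 .$$

**Theorem 1 (lower bound)**
*Under $P$, every sequence of valid $p$-values satisfies*
$$p\ \ge\ \exp\big(-(\mathcal I+o_P(1))\,r^2\big).\tag{3}$$

In particular, (3) holds whatever statistic is used in place of the trace in the rotation test. The proof needs two lemmas on volumes.

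Let $\operatorname{vol}$ be the Haar measure $\mathrm{const}\cdot dG/|\det G|^r$ on invertible $r\times r$ matrices. For a suitable constant, the singular value decomposition maps it to the measure $\Phi(x)\,dx$ on increasing vectors, where
$$\Phi(x)=\prod_{i<j}2\sinh\frac{x_j-x_i}2 .$$
We call this image measure $\operatorname{vol}$ as well. Define two regularizations,
$$\Phi^+_\varepsilon(x)=\prod_{i<j}2\sinh\frac{x_j-x_i+\varepsilon}2,\qquad \Phi^-_\varepsilon(x)=\prod_{i<j}2\sinh\frac{x_j-x_i+\varepsilon\frac{j-i}{2r}}2 .$$
The second spreads the eigenvalues apart, a device familiar from large deviation lower bounds (Ben Arous and Guionnet, 1997). On the box $\mathcal B_\varepsilon=\prod_i[\varepsilon\frac{2i-1}{2r},\varepsilon\frac ir]\subset[0,\varepsilon]^r$ we have $u_j-u_i\ge\varepsilon\frac{j-i}{2r}$ for $i<j$. Hence
$$\operatorname{vol}(x+\mathcal B_\varepsilon)\ge(\varepsilon/2r)^r\,\Phi^-_\varepsilon(x).\tag{4}$$

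To treat all $c$ at once, put $\ell_s(t)=\log(2\sinh(st/2)/s)$, with $\ell_0(t)=\log t$, and
$$E_n(\xi)=\binom r2\log s_n+\frac{r^2}2\iint\ell_s(|t-t'|)\,d\xi(t)\,d\xi(t').$$
In both cases of Definition 3, Lemma 1 gives
$$E_n(\xi_Y)-E_n(\xi_X)=\mathcal I\,r^2.\tag{5}$$

**Lemma 2 (volume of a spectrum)**
*Let the empirical distribution of $x/s_n$ converge in $W_1$ to a law $\xi$ with $E_n(\xi)$ finite. Let $\varepsilon=\delta s_n$ with $\delta\in(0,1]$ fixed. Then*
$$\log\Phi^+_\varepsilon(x)\le E_n(\xi)+(\omega(\delta)+o(1))r^2,\qquad\log\Phi^-_\varepsilon(x)\ge E_n(\xi)-o(r^2),$$
*where $\omega(\delta)\to0$ as $\delta\to0$.*

**Proof:** We have $0<\ell_s'(t)\le1/t+1/2$ and $|\ell_{s_n}(t)-\ell_s(t)|\le|s_n-s|\,t$. Convergence in $W_1$ therefore implies
$$\frac1{r^2}\sum_{i<j}\ell_{s_n}\Big(\frac{x_j-x_i}{s_n}+\delta\Big)\to\frac12\iint\ell_s(|t-t'|+\delta)\,d\xi\,d\xi .\tag{6}$$
As $\delta\to0$, the right side decreases to its value at $\delta=0$. This proves the first claim.

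For the second, fix $\theta\in(0,1)$ and replace the shift $\delta(j-i)/2r$ by $\delta\theta/2$ in every term. Terms with $j-i\ge\theta r$ do not increase. Any other term increases by at most $\log\frac{\theta r}{j-i}+1$, and these increases sum to at most $2\theta r^2$. Apply (6) and let $\theta\to0$. □

**Lemma 3 (density of a Gaussian spectrum)**
*Let $x$ come from the data matrix $T^{1/2}W$, with $T>0$ independent of $W$. Let $f$ be the density of $x$ with respect to $\operatorname{vol}$. If the hypothesis of Lemma 2 holds in probability, then*
$$-\log f(x)=r\log s_n+E_n(\xi)+o_P(r^2).$$

**Proof:** Let $\mathcal T$ be the set of vectors whose rescaled empirical distribution is within $\delta_n$ of $\xi$, where $\delta_n\to0$ so slowly that $x\in\mathcal T$ w.h.p. This set lies in an $\ell_1$ ball of radius $O(rs_n)$, so its Lebesgue measure is at most $O(s_n)^r$. Since $\Phi\le\Phi^+_\varepsilon$, Lemma 2 gives
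$$\log\operatorname{vol}\mathcal T\le r\log s_n+E_n(\xi)+o(r^2).$$
The event $\{x\in\mathcal T,\ f(x)\le e^{-r}/\operatorname{vol}\mathcal T\}$ has probability at most $e^{-r}$. This proves "$\le$".

For the converse, write $T^{1/2}W=\sqrt N\sum_ie^{x_i/2}v_iw_i^T$. With respect to the law of $T$, the uniform laws of the two frames, and $\operatorname{vol}$, the joint density is
$$\varphi=\mathrm{const}(T)\,\exp\Big(\frac N2\sum_i(x_i-a_i)\Big),\qquad a_i=e^{x_i}v_i^TT^{-1}v_i=\frac{|Ww_i|^2}N .\tag{7}$$
The singular values of $W$ lie within $2\sqrt r$ of $\sqrt N$ with probability at least $1-2e^{-r/2}$ (Davidson and Szarek, 2001). So w.h.p. the event $\max_i|a_i-1|\le8s_n$ has conditional probability at least $1/2$ given $x$.

On that event, adding $u\in[0,\delta s_n]^r$ to $x$ changes $\log\varphi$ by
$$\frac N2\sum_i\big(u_i-(e^{u_i}-1)a_i\big)=O(\delta Nrs_n^2)=O(\delta r^2).\tag{8}$$
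Integrating over $T$ and the frames gives $f(x+u)\ge\frac12e^{-O(\delta r^2)}f(x)$ for all such $u$. The integral of $f$ over $x+\mathcal B_{\delta s_n}$ is at most one. Now use (4) and Lemma 2, and let $\delta\to0$. □

**Proof of Theorem 1:** Under $P$, let $f$ and $g$ be the densities of $X_0$ and $Y_0$ with respect to $\operatorname{vol}$, and let $\beta$ be the law of $B$. Define $Q$ by drawing $Y_0\sim g$, $B\sim\beta$ and uniform $V_X,V_Y,F$ independently, and forming the data by (1). Then $Q\in\mathcal H_0$.

Multiplication by $B$ preserves $\operatorname{vol}$. By Lemma 3 and (5),
$$\log\frac{dP}{dQ}=\log\frac{f(X_0)}{g(Y_0)}=(\mathcal I+o_P(1))\,r^2 .\tag{9}$$
For every $\eta>0$ it follows that
$$P\big(p\le e^{-(\mathcal I+2\eta)r^2}\big)\le e^{(\mathcal I+\eta)r^2}\,Q\big(p\le e^{-(\mathcal I+2\eta)r^2}\big)+o(1)\to0.\qquad\square$$

### 2.2 Attaining the bound

**Definition 4 (entropy $p$-value)**
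$$p_\varepsilon=\big(2r(1+\kappa/\varepsilon)\big)^r\,\frac{\Phi^+_\varepsilon(x)}{\Phi^-_\varepsilon(y)},\qquad p^{\rm ent}=r\min_{L=1,\dots,r}p_{s_n/L}.$$

**Theorem 2 (optimal test)**
*The statistic $p^{\rm ent}$ is valid for all $n$ and $k$. Under $P$, it satisfies $-r^{-2}\log p^{\rm ent}\to\mathcal I$ in probability.*

The next lemma makes the volume argument of Section 1 precise. For fixed $B$ and $Y_0$, let $x(U)$ be the vector $x$ belonging to $B^{-1}UY_0$. We write $\mathbb P_U$ for the uniform law on $O(r)$.

**Lemma 4 (volume inequality)**
*For every closed set $\mathcal S$ of increasing vectors and every $\varepsilon>0$,*
$$\mathbb P_U(x(U)\in\mathcal S)\le\Big(\frac{2r}\varepsilon\Big)^r\,\frac{\operatorname{vol}(\mathcal S+[0,\varepsilon]^r)}{\Phi^-_\varepsilon(y)} .$$

**Proof:** For invertible $G$, let $\pi(G)$ be the probability that the vector belonging to $B^{-1}UG$ lies in $\mathcal S+[0,\varepsilon]^r$. It depends only on the singular values of $G$. By invariance of the Haar measure, $\int\pi\,d\operatorname{vol}=\operatorname{vol}(\mathcal S+[0,\varepsilon]^r)$.

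Suppose $G$ has the singular vectors of $Y_0$, and its logarithmic spectrum lies in $y+\mathcal B_\varepsilon$. Then $Y_0Y_0^T\le GG^T\le e^\varepsilon Y_0Y_0^T$. By the min-max principle, replacing $Y_0$ by $G$ raises each $x_i(U)$ by an amount in $[0,\varepsilon]$. Hence $\pi\ge\mathbb P_U(x(U)\in\mathcal S)$ on $y+\mathcal B_\varepsilon$, and (4) gives the claim. □

**Proof of Theorem 2:** Rotation leaves $y$ and $\kappa$ unchanged. Each $y_i-x_i(U)$ lies between the logarithms of the extreme eigenvalues of $H$, so $x(U)$ stays in a fixed cube of side $\kappa$.

Let $\mathcal S$ consist of the increasing vectors in this cube with $\Phi^+_\varepsilon\le t$. The set $\mathcal S+[0,\varepsilon]^r$ lies in a cube of side $\kappa+\varepsilon$, and $\Phi\le t$ on its increasing vectors. Lemma 4 yields
$$\mathbb P_U\big(\Phi^+_\varepsilon(x(U))\le t\big)\le\big(2r(1+\kappa/\varepsilon)\big)^r\,t\,/\,\Phi^-_\varepsilon(y).$$
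So $p_\varepsilon$ is valid, and $p^{\rm ent}$ is valid by a union bound.

For fixed $L$, the prefactor of $p_{s_n/L}$ is $e^{O(r\log r)}$ w.h.p. Lemma 2 and (5) give $-r^{-2}\log p^{\rm ent}\ge\mathcal I-\omega(1/L)-o_P(1)$. Let $L\to\infty$. The opposite inequality is Theorem 1. □

For $c>0$ it remains to show that $\mathcal I$ is positive. We prove a bound that does not involve the cause at all.

**Theorem 3 (free entropy increases)**
*If $c>0$, then $\mathcal I\ge\min(c,1)\operatorname{var}Z/(12K^2)$.*

The proof uses the action of $B$ on flags, as in the study of random matrix products by Furstenberg (1963). For a subspace $L$ with orthonormal basis $V$, put $d_G(L)=\det(V^TG^TGV)$. We need the following formula of Chikuse (1990). If $G$ is an invertible $m\times m$ matrix, the preimage under $G$ of a uniform $j$-dimensional subspace has density
$$L\mapsto|\det G|^j\,d_G(L)^{-m/2}\tag{10}$$
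with respect to the uniform law.

**Proof:** Let $L_j$ and $L'_j$ be spanned by the $j$ leading left singular vectors of $Y_0$ and $X_0$, respectively. Put
$$\Lambda=\prod_{j<r}\frac{d_{B^{-1}}(L_{j+1})^{j/2}}{d_{B^{-1}}(L_j)^{(j+1)/2}}=|\det B|^{1-r}\prod_{j<r}d_{B^{-1}}(L_j)^{-1}.$$
Under the law $Q$ of Theorem 1, the flag $(L_j)$ is uniform given $B$. Applying (10) inside $L_{j+1}$ for $j=1,2,\dots$ shows $\mathbb E_Q\Lambda=1$. Markov's inequality and (9) give $r^{-2}\log\Lambda\le\mathcal I+o_P(1)$. The left side is bounded, so $\mathcal I\ge\limsup r^{-2}\,\mathbb E_P\log\Lambda$.

The product $\pi_j(G)$ of the $j$ largest squared singular values of $G$ is the maximum of $d_G$ over $j$-dimensional subspaces. Therefore
$$\pi_j(X_0)\ge d_{B^{-1}}(L_j)\,\pi_j(Y_0),\qquad\pi_j(Y_0)\ge d_B(L'_j)\,\pi_j(X_0).$$
Multiplying gives $d_{B^{-1}}(L_j)^{-1}\ge d_B(L_j')$, and thus
$$\log\Lambda\ge\sum_{j<r}\Big(\log d_B(L'_j)-\frac jr\log\det H\Big).$$

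Under $P$, the subspace $L'_j$ is uniform given $H$. Choose its basis $V$ so that $V^THV$ is diagonal, and let $V_\perp$ be a basis of the complement. Since $\log''\le-K^{-2}$ on $(0,K]$, Taylor's formula applied to each diagonal entry gives
$$\log\det(V^THV)-\operatorname{tr}\big(V^T(\log H)V\big)\ge\frac{\|V_\perp^THV\|_F^2}{2K^2}.\tag{11}$$
Given $H$, the trace has mean $\frac jr\log\det H$, and the squared norm has mean
$$\frac{j(r-j)\,r}{(r-1)(r+2)}\big(\tau(H^2)-\tau(H)^2\big).$$
Sum over $j$ and use (2). □

### 2.3 The trace test

Put $D=(BB^T)^{-1}$ and $C_U=UY_0Y_0^TU^T$. Up to a constant factor, the statistic of Zscheischler et al. for the direction $Y\to X$ is
$$h(U)=\tau(DC_U)=\frac1r\sum_ie^{x_i(U)} .$$
With unlimited simulation, their $p$-value is
$$p^{\rm tr}=2\min\big\{\mathbb P_U(h(U)\le h(1)),\ \mathbb P_U(h(U)\ge h(1))\big\}.$$

**Theorem 4 (when the trace is optimal)**

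*(a) If $c=0$, or if $c>0$ and $\mu_X$ is a Marchenko–Pastur law, then $-r^{-2}\log p^{\rm tr}\to\mathcal I$ in probability.*

*(b) In every other case there is $\eta>0$ such that $-r^{-2}\log p^{\rm tr}\le\mathcal I-\eta$ w.h.p.*

*For $0<c\le1$, case (a) occurs if and only if $\operatorname{var}S=0$.*

**Proof of (a):** We compare $x$ with the logarithmic spectrum of $W'^TW'/N'$, where $W'$ is a standard Gaussian $N'\times r$ matrix. Take $N'=\lceil n/(1+\operatorname{var}S)\rceil$ if $c=0$. Otherwise take $N'=\lceil r/\gamma\rceil$, where $\gamma\le1$ is the variance of $\mu_X$. After division by $s_n$, this spectrum also has the limit $\xi_X$.

By (7), its density is $f'=\mathrm{const}\cdot e^{-\psi}$, where
$$\psi(x)=\frac{N'}2\sum_i(e^{x_i}-1-x_i).$$
By Lemma 1, $\psi/r^2$ has the same limit for this spectrum and for the observed $x$. The expression in Lemma 3 changes only by $o(r^2)$ if $s_n$ is replaced by $\sqrt{r/N'}$ and $\xi$ is rescaled accordingly. At the observed $x$ we therefore have
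$$-\log f'(x)=r\log s_n+E_n(\xi_X)+o_P(r^2).$$

Let $\mathcal S=\{x(U):h(U)\le h(1)\}$ and $\varepsilon=\delta s_n$. The sum $\sum_ix_i(U)$ does not depend on $U$, so $\psi\le\psi(x)$ on $\mathcal S$. All $e^{x_i(U)}$ are $1+O(s_n)$ w.h.p. The estimate (8) thus gives $f'\ge e^{-O(\delta r^2)}f'(x)$ on $\mathcal S+[0,\varepsilon]^r$, so this set has volume at most $e^{O(\delta r^2)}/f'(x)$.

Lemmas 4 and 2 now give $-r^{-2}\log p^{\rm tr}\ge\mathcal I-O(\delta)-o_P(1)$. Let $\delta\to0$ and use Theorem 1.

**Proof of (b):** We move the rotations that resemble the data along a flow. The flow will expand their volume while pushing $h$ in either prescribed direction. The computation is of Schwinger–Dyson type (compare Collins et al., 2009).

Put $T=DC_U$, and consider the flow $\dot U=\Omega_jU$ with $\Omega_j=T^j-(T^j)^T$. Along it,
$$\dot h=\tau\big(\Omega_j(T^T-T)\big)=2\tau(T^jT^T)-2\tau(T^{j+1}).$$
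Let $J$ run through an orthonormal basis of the antisymmetric matrices. The derivative of $T$ in direction $JU$ is $\partial_JT=DJC_U-TJ$. For any matrices $G,G'$,
$$\sum_J\operatorname{tr}(JGJG')=\tfrac12\big(\operatorname{tr}(G^TG')-\operatorname{tr}G\operatorname{tr}G'\big).$$
The divergence of the flow is therefore
$$\operatorname{div}=-2\sum_J\operatorname{tr}\big(J\,\partial_J(T^j)\big)=r^2\!\!\sum_{a+b=j-1}\!\!\big[\tau(T^aD)\tau(C_UT^b)-\tau(T^{a+1})\tau(T^b)\big]+O(r).$$

At $U=1$ we have $T=B^{-T}C_XB^T$ with $C_X=X_0X_0^T$. Hence
$$\tau(T^jT^T)=\tau(C_X^jHC_XH^{-1}),\qquad\tau(T^aD)=\tau(C_X^aH^{-1}),\qquad\tau(C_1T^b)=\tau(C_X^{b+1}H).$$
The matrices $C_X$ and $H$ are independent and rotation invariant, and thus asymptotically free. Let $m_j$ be the moments of $\mu_X$, and put $\rho=\mathbb E\hat Z^{-1}-1$, which is positive by (2). At $U=1$ we obtain
$$\dot h\to2\rho\,(m_{j+1}-m_j),\qquad r^{-2}\operatorname{div}\to\rho\sum_{a=0}^{j-1}m_am_{j-a}.$$
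If these pairs of limits are proportional for all $j\ge1$, then, with $\gamma=m_2-1$,
$$m_{j+1}=m_j+\gamma\sum_{a=0}^{j-1}m_am_{j-a}.$$
This is the moment recursion of the Marchenko–Pastur law with variance $\gamma$. In case (b), two of the pairs are therefore linearly independent. So for either sign $\sigma$, a fixed linear combination of the $\Omega_j$ satisfies $\sigma\dot h\to3$ and $r^{-2}\operatorname{div}\to3$ at $U=1$.

For this combination, let $\mathcal E$ be the set of $U$ at which
$$|h-1|\le\delta,\qquad\sigma\dot h\ge2,\qquad\operatorname{div}\ge2r^2 .$$
It contains $U=1$ w.h.p. Rotating the data only translates $\mathcal E$ in $O(r)$. Hence the statistic that equals $\mathbb P_U(\mathcal E)$ if $1\in\mathcal E$, and one otherwise, is valid. Theorem 1 implies $\mathbb P_U(\mathcal E)\ge e^{-(\mathcal I+o_P(1))r^2}$.

W.h.p. $C_U$ and $D$ have bounded norm, so the normalized trace of any fixed word in them has bounded derivative along the flow. Thus there is $t>0$, independent of $n$ and $\delta$, such that trajectories starting in $\mathcal E$ keep $\sigma\dot h\ge1$ and $\operatorname{div}\ge r^2$ up to time $t$.

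Take $\delta=t/2$. The image of $\mathcal E$ at time $t$ lies in $\{\sigma h(U)\ge\sigma h(1)\}$. By Liouville's formula, it has measure at least $e^{tr^2}\mathbb P_U(\mathcal E)$. This bounds both tails from below and proves (b).

Finally, for $0<c\le1$ the free cumulants of $\mu_X$ are $c^{j-1}\mathbb ES^j$, while those of a Marchenko–Pastur law are $\gamma^{j-1}$. They agree if $S=1$. Conversely, agreement for $j=2,3$ gives $(\mathbb ES^2)^2=\mathbb ES\,\mathbb ES^3$, which forces $S$ to be constant. □

### 2.4 A narrower null hypothesis

One might ask for validity only under the mirror image of our model. Let $\mathcal H_G\subset\mathcal H_0$ consist of the laws under which $\mathbf Y$ has independent $N(0,\Sigma_Y)$ columns, $\Sigma_Y>0$ comes from any rotation invariant ensemble, and $\mathbf X=\tilde A\mathbf Y$ for an independent invertible $\tilde A$. A test may then also use the fact that the span of $\mathbf Y$ is uniformly distributed.

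Write $\mathcal W_m(\nu)$ for the standard $m\times m$ Wishart law with $\nu$ degrees of freedom.

**Theorem 5 (Gaussian null hypothesis)**
*Consider $p$-values that are only required to be valid under $\mathcal H_G$.*

*(a) If $c=0$ or $c\ge1$, the bound (3) still holds.*

*(b) If $0<c<1$, it holds with $\mathcal I+\mathcal J$ in place of $\mathcal I$, where $\mathcal J=(\mathbb E\log\hat Z-\mathbb E\log Z)/2c$.*

*(c) Both values occur as optimal exponents for $0<c<1$. The optimum is $\mathcal I$ if $\nu A^TA\sim\mathcal W_n(\nu)$ with $\lim\nu/n\in(1,\infty)$. It is $\mathcal I+\mathcal J>\mathcal I$ if $c>1/2$ and $A^TA$ has two distinct eigenvalues, each of multiplicity $n/2$.*

**Proof:** Give $\mathbf Y$ its law under $P$, and let $\tilde A$ be bi-invariant. The resulting member of $\mathcal H_G$ differs from the law $Q$ of Theorem 1 only in the law $\beta'$ of $B$. Suppose that, after discarding mass $o(1)$ from $\beta$, we have $\beta\le e^{(a+o(1))r^2}\beta'$. The proof of Theorem 1 then gives (3) with $\mathcal I+a$. We use two choices of $\tilde A$.

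*First choice.* Let $\tilde A$ be distributed as $A^{-1}$. By (10),
$$\frac{d\beta}{d\beta'}=\frac{|\det B|^n}{|\det A|^r}=\exp\Big(\frac{nr}2\big(\tau(\log H)-\tau(\log A^TA)\big)\Big).\tag{12}$$
This proves (b). It also proves (a) for $c\ge1$, where $\hat Z$ and $Z$ have the same law.

For the second example in (c), call the two eigenvalues $a$ and $b$. Let $\Lambda$ equal (12) if both $H-a$ and $H-b$ have rank $n/2$, and zero otherwise. A symmetric matrix of rank $q$, compressed to a uniform $r$-dimensional subspace, almost surely has rank $\min(q,r)$. So the rank condition holds almost surely under $P$.

Under $\mathcal H_G$, the matrix $D$ is such a compression of $\tilde A^T\tilde A$. Since $r>n/2$, the rank condition has probability zero unless $\tilde A$ has the singular values of $A^{-1}$. Hence $\mathbb E\Lambda\le1$ throughout $\mathcal H_G$. As $\Lambda$ is unchanged by rotations, $p^{\rm ent}/\Lambda$ is valid under $\mathcal H_G$. Its exponent is $\mathcal I+\mathcal J$. Inequality (11), applied to $A^TA$, shows that $\mathcal J>0$.

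*Second choice.* Let $\nu(\tilde A^T\tilde A)^{-1}\sim\mathcal W_n(\nu+n-r)$. The inverse of a principal $r\times r$ block of an inverse Wishart matrix is Wishart with $n-r$ fewer degrees of freedom (Muirhead, 1982, Theorem 3.2.11). So $\nu H\sim\mathcal W_r(\nu)$ under $\beta'$.

In the first example of (c) this means $\beta'=\beta$. The spectrum of $A^TA$ is now random, but Lemma 1 holds by conditioning on it, and the proofs of Theorems 1 and 2 are unchanged.

It remains to treat $c=0$. Put $v=\operatorname{var}Z$ and $\nu=\lceil n/v\rceil$, and condition on $M=A^TA-1$. Then $H-1=(u_i^TMu_j)_{ij}$ for the uniform frame $V_X=(u_1,\dots,u_r)$. By the norm bound in the proof of Lemma 1, and since $\operatorname{var}H_{ii}=O(1/n)$, we may restrict to the event
$$\|H-1\|=O(s_n),\qquad\|V_X^TM^2V_X-v\|=o(1),\qquad n\sum_i(H_{ii}-1)^2\le r^{3/2}.$$
There, Stirling's formula and the expansion of $\log\det H$ to second order show that the Lebesgue density of $H$ under $\beta'$ is
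$$\Big(\frac n{2\pi v}\Big)^{r(r+1)/4}\exp\Big(-\frac n{2v}\sum_{i<j}H_{ij}^2+o(r^2)\Big).\tag{13}$$

We bound the density under $\beta$ column by column. Given $u_1,\dots,u_{j-1}$, the vector $u_j$ is uniform on the unit sphere of their orthogonal complement. The entries $b=(H_{ij})_{i<j}$ are its inner products with the projections of $Mu_1,\dots,Mu_{j-1}$ to that complement. The Gram matrix of these projections is $v+o(1)$ in norm.

The component $a$ of $u_j$ in their span has density at most $(n/2\pi)^{(j-1)/2}e^{-(n-2r)|a|^2/2}$. Hence $b$ has density at most
$$(n/2\pi v)^{(j-1)/2}\exp\big(-n|b|^2/2v+o(r)\big).$$

Given also $b$, we have $u_j=a+\sqrt{1-|a|^2}\,w$. Here $|a|=o(1)$, and $w$ is uniform on the sphere of a subspace of codimension $o(n)$. By interlacing, for some fixed $\delta>0$ the compression of $M$ to this subspace has two invariant subspaces of dimension $\lfloor\delta n\rfloor$, on which it is at least $\delta$ and at most $-\delta$, respectively. Decompose
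$$w=t\big(\sqrt\zeta\,w_++\sqrt{1-\zeta}\,w_-\big)+w_0,$$
with unit vectors $w_\pm$ in these subspaces and $w_0$ orthogonal to both.

The beta variable $\zeta$ is independent of $(t,w_\pm,w_0)$ and has density $O(\sqrt n)$. Except with probability exponentially small in $n$, we have $t^2\ge\delta$ and $\zeta\in[\frac14,\frac34]$. In that range $\partial H_{jj}/\partial\zeta\ge2\delta^2-o(1)$, so $H_{jj}$ has conditional density $O(\sqrt n)$.

The product of these bounds over $j$ is (13), up to a factor $e^{o(r^2)}$. This proves (a). □

## 3 Algorithm and examples

Definition 4 gives the following procedure. It needs three singular value decompositions and $O(r^3)$ further operations.

---
**Algorithm 1** Entropy test

1. **Input:** data matrices $\mathbf X,\mathbf Y$ and a level $\alpha$.
2. Compute the logarithms $x,y$ of their non-zero squared singular values.
3. Compute the range $\kappa$ of the corresponding logarithms for $\mathbf Y\mathbf X^+$.
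4. Compute $p^{\rm ent}$ for $Y\to X$ and, exchanging $x$ and $y$, for $X\to Y$.
5. If exactly one direction has $p^{\rm ent}\le\alpha$, output the other. Otherwise abstain.
---

By Theorem 2, the wrong direction is output with probability at most $\alpha$, for all $n$ and $k$. If $\alpha=e^{-ar^2}$ with $0<a<\mathcal I$, the right direction is output w.h.p.

### 3.1 Few samples

The violation of the trace condition found by Zscheischler et al. vanishes as $k/n\to0$. Yet Theorems 4 and 5 show that their test is optimal in this regime, for all spectra.

More explicitly, let $\alpha\to0$ with $\log(1/\alpha)=o(n^2)$, and put
$$k^*=2\sqrt{\frac{\log(1/\alpha)}{\log\big(1+\operatorname{var}Z/(1+\operatorname{var}S)\big)}}\ .$$
Fix $\theta\in(0,1)$. With $(1+\theta)k^*$ samples, both $p^{\rm tr}$ and $p^{\rm ent}$ reject the wrong direction at level $\alpha$ w.h.p. With $(1-\theta)k^*$ samples, the power of every test of level $\alpha$ under $\mathcal H_G$ tends to zero. The threshold does not depend on the dimension, and it grows only like the square root of $\log(1/\alpha)$.

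### 3.2 Causes with dominant modes

When $k$ is proportional to $n$, a small fraction of strong directions can dominate the trace.

**Theorem 6 (unbounded loss)**
*For every $c>0$, every admissible sequence of mechanisms $A$ and every $\theta>0$, there is a spectrum of $\Sigma_X$ for which $-r^{-2}\log p^{\rm tr}\le\theta\,\mathcal I$ w.h.p.*

**Proof:** Give $\Sigma_X$ the eigenvalue $\varepsilon^{-2}$ with multiplicity $q=\lceil\varepsilon n\rceil$ and the eigenvalue $1$ otherwise, and normalize. The small eigenvalues carry at most a fraction $\varepsilon$ of the trace. The large ones contribute a matrix of rank at most $q$ to $\mathbf Y$. So w.h.p. the eigenvalues of $C_U$, apart from the $q$ largest, sum to at most $2K\varepsilon r$. Also $\tau(C_U)\to1$ and $h(1)\to1$.

By (2), there is $\eta\in(0,1)$, independent of $\varepsilon$, such that w.h.p. $D$ has invariant subspaces $L_-$ and $L_+$ of dimension at least $\eta r$, with $D\le1-\eta$ on $L_-$ and $D\ge1+\eta$ on $L_+$. Put $\delta=\eta/4K$, and take $\varepsilon$ so small that $q\le\eta r$.

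Suppose that each of the $q$ leading eigenvectors of $C_U$ is within $\delta$ of a unit vector of $L_-$. Then
$$h(U)\le(1-\eta/2)\,\tau(C_U)+2K^2\varepsilon,$$
which is below $h(1)$ for small $\varepsilon$. With $L_+$ instead, $h(U)\ge(1+\eta/2)(\tau(C_U)-2K\varepsilon)>h(1)$.

Reveal these eigenvectors one at a time. Each is uniform on the sphere orthogonal to its predecessors, and that sphere meets both $L_-$ and $L_+$. A cap of radius $\delta$ has measure at least $(\delta/3)^r$. Both tails of $h$ therefore have probability at least $(\delta/3)^{qr}$, and w.h.p.
$$-r^{-2}\log p^{\rm tr}\le\frac{\varepsilon\log(3/\delta)}{\min(c,1)}+o(1).$$
The leading term tends to zero with $\varepsilon$, whereas the lower bound on $\mathcal I$ in Theorem 3 does not depend on $\varepsilon$. □

## 4 Discussion

Free independence explains why the causal direction of a linear relation can be recognized. Our results show that free entropy measures how much evidence the data contain about it. The optimal test uses all gaps between sample eigenvalues. The trace recovers the same exponent precisely when the sample spectrum of the cause looks like that of white noise.

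The results have several limits. The model is noiseless, and the optimality statements assume Gaussian samples with bounded population spectra. The prefactor $e^{O(r\log r)}$ makes $p^{\rm ent}$ conservative for small $r$, and we have not evaluated it on data. The entropy test is also not designed to detect confounders. For that purpose one can use $2\min(p^{\rm ent},p^{\rm tr})$, which is valid and keeps the optimal exponent.

One case remains open. Under the narrower hypothesis $\mathcal H_G$, with $0<c<1$ and a general mechanism, we have only placed the optimal exponent between $\mathcal I$ and $\mathcal I+\mathcal J$. Theorem 5 shows that neither end can be improved in general.
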